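\documentclass[]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm,mathtools}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{enumitem}
\setlist{noitemsep,topsep=0pt}

\newtheorem{observation}{Observation}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\vx}{\boldsymbol{x}}
\newcommand{\vy}{\boldsymbol{y}}
\newcommand{\vu}{\boldsymbol{u}}
\newcommand{\vv}{\boldsymbol{v}}
\newcommand{\vz}{\boldsymbol{z}}
\newcommand{\vq}{\boldsymbol{q}}
\newcommand{\vg}{\boldsymbol{g}}
\newcommand{\valpha}{\boldsymbol{\alpha}}
\newcommand{\vbeta}{\boldsymbol{\beta}}
\newcommand{\vxi}{\boldsymbol{\xi}}
\newcommand{\vell}{\boldsymbol{\ell}}
\newcommand{\vnull}{\boldsymbol{0}}
\newcommand{\vone}{\boldsymbol{1}}
\newcommand{\Sn}{\mathcal{S}_n}
\newcommand{\Arr}{\mathfrak{A}}
\newcommand{\T}{^{\mathrm{T}}}
\newcommand{\RR}{\mathbb{R}}
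\newcommand{\ZZ}{\mathbb{Z}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Scores, halving lines and the length of walks on hyperplane arrangements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Walk-on-Arrangement algorithm of \v{C}ern\'y, Hlad\'ik and Rada computes a rank estimator by alternating line search with minimization over a cell of a hyperplane arrangement. We ask how its worst-case number of iterations depends on the scores of the estimator. For $n$ observations and $2\le p\le n/100$ regressors the answer is $(\Theta(n^2/p))^{p-1}\kappa$, where $\kappa$ is the largest number of breakpoints that the loss function can have with a single regressor. For fixed $p$ this gives $\Theta(n^{2p})$ for Wilcoxon scores and $\Theta(n^{2p-2}h(n))$ for sign scores, where $h(n)$ is the maximum number of halving lines of $n$ points in the plane. In particular, the bound $O(n^{2p-2})$ stated for the algorithm fails for every nontrivial score function. We also show that the algorithm is exponential when it uses steepest directions, however the cells are selected.
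\end{abstract}

\section{Introduction and motivation}

\subsection{Problem formulation}

Let $X\in\RR^{n\times p}$ have rows $\vx_1\T,\dots,\vx_n\T$, let $\vy\in\RR^n$, and write $e_i^{\vbeta}\coloneqq y_i-\vx_i\T\vbeta$ for the \emph{residuals}. A rank estimator is a minimizer of
\begin{equation}
F(\vbeta)\coloneqq\max_{\pi\in\Sn}\sum_{i=1}^n\alpha_ie_{\pi(i)}^{\vbeta},
\label{eq:F}
\end{equation}
where $\Sn$ is the symmetric group. As is usual in statistics, the \emph{scores} are assumed to satisfy
\begin{equation}
\alpha_1\le\dots\le\alpha_n,\qquad \alpha_1+\dots+\alpha_n=0,\qquad \valpha\ne\vnull.
\label{eq:alpha}
\end{equation}
Then $F$ is convex, and averaging over $\pi$ shows that $F\ge0$.

The hyperplanes $H_{ij}\coloneqq\{\vbeta\mid e_i^{\vbeta}=e_j^{\vbeta}\}$ with $\vx_i\ne\vx_j$ form an arrangement $\Arr$ of at most $N\coloneqq\binom n2$ hyperplanes. A \emph{cell} is a nonempty set of the form
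$$
C^\pi\coloneqq\{\vbeta\mid e_{\pi(1)}^{\vbeta}\le\dots\le e_{\pi(n)}^{\vbeta}\}.
$$
On $C^\pi$ the maximum in \eqref{eq:F} is attained by $\pi$, so $F$ is affine there. The following method is due to \v{C}ern\'y, Hlad\'ik and Rada~\cite{CHR}. We omit its unboundedness tests, which are void under~\eqref{eq:alpha}.

\medskip
\noindent\textsc{Walk-on-Arrangement (WoA) Algorithm}, started from a point $\vbeta$.

\textbf{Step 1 (Cell).} Choose a cell containing $\vbeta$ and a minimizer $\vbeta^*$ of $F$ on this cell.

\textbf{Step 2 (Direction).} If $\vbeta^*$ minimizes $F$, then \texttt{stop}. Otherwise choose an \emph{improving direction}, that is, a vector $\vell$ with directional derivative $F'(\vbeta^*;\vell)<0$.

\textbf{Step 3 (Line search).} Let $d^*$ be the smallest minimizer of $d\mapsto F(\vbeta^*+d\vell)$. Put $\vbeta\coloneqq\vbeta^*+d^*\vell$ and return to Step 1.
\medskip

Ties in the line search are left unresolved in \cite{CHR}. Taking the shortest step is our only addition, and it is needed only for the upper bound.

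A run of the algorithm is called a \emph{walk}. Let $W(\valpha,p)$ be the largest number of iterations of a walk, over all data, initial points and choices in Steps 1 and 2. The only known estimate of $W(\valpha,p)$ counts the cells, and the cells do not depend on $\valpha$. We ask: \emph{How does the choice of scores affect the length of the longest walk?}

\subsection{Basic properties}

In \cite{CHR} the direction is obtained from a linear system. Call $(i,j)$ \emph{active} if $e_j^{\vbeta^*}$ equals the $i$th smallest residual at $\vbeta^*$. The system consists of
\begin{equation}
\alpha_i\vx_j\T\vell+s_i+r_j\ge0\qquad\text{for all active }(i,j)
\label{eq:system}
\end{equation}
and $\sum_is_i+\sum_jr_j=-1$, and any solution may be used. The first observation shows that, up to scaling, this permits the same directions as our Step 2.

\begin{observation}\label{obs:dir}
For fixed $\vell$, the minimum of $\sum_is_i+\sum_jr_j$ subject to \eqref{eq:system} is $F'(\vbeta^*;\vell)$.
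\end{observation}

\begin{proof}
The derivative is the maximum of $-\sum_i\alpha_i\vx_{\pi(i)}\T\vell$ over all $\pi$ with $\vbeta^*\in C^\pi$. These are the permutations using only active pairs. The minimum in the statement is the dual of this assignment problem.
\end{proof}

\begin{definition}
For a nondecreasing vector $\valpha$, not necessarily with zero sum, $\kappa(\valpha)$ denotes the largest number of breakpoints of the function \eqref{eq:F} over all data with $p=1$.
\end{definition}

This number has a geometric meaning. Say that points in the plane are \emph{generic} if their abscissae are distinct and distinct pairs span lines of distinct slopes. A line through two of the points is \emph{critical} if it has exactly $k-1$ points strictly below it, for some $k$ with $\alpha_k<\alpha_{k+1}$.

\begin{observation}\label{obs:kappa}
The number $\kappa(\valpha)$ is the largest number of critical lines of $n$ generic points. If $\valpha$ is not constant, then $n/2\le\kappa(\valpha)\le\binom n2$.
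\end{observation}

\begin{proof}
Surround the breakpoints of $F$ by disjoint intervals. The property that $F$ is not affine on any of them survives a small perturbation of the data. So we may assume that the points $(x_i,y_i)$ are generic. Suppose that the line through the $i$th and $j$th points has slope $\beta$ and has $k-1$ points below it. Then the slope of $F$ jumps at $\beta$ by $(\alpha_{k+1}-\alpha_k)|x_i-x_j|$. There are no other jumps, which proves the first statement and the upper bound. If $\alpha_k<\alpha_{k+1}$, then points on a convex parabola have at least $n-k$ critical lines, and points on a concave parabola have at least $k$.
\end{proof}

\subsection{Our contribution and related work}

\paragraph{The longest walk.}
Theorem~\ref{theo:main} shows that
$$
W(\valpha,p)=\bigl(\Theta(n^2/p)\bigr)^{p-1}\kappa(\valpha)\qquad\text{for }2\le p\le n/100,
$$
with absolute constants, for every $\valpha$ satisfying \eqref{eq:alpha}. For $p=\lfloor n/100\rfloor$ the longest walk thus has $2^{\Theta(n\log n)}$ iterations.

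Theorem 1 of \cite{CHR} states that every walk has $O(n^{2p-2})$ iterations. Its proof uses the number of regions of a \emph{central} arrangement, whereas $\Arr$ is affine. The correct count $O(n^{2p})$ appears in the companion paper \cite[Eq.~(6)]{CRAH}. One could still hope that a walk is never able to use more than $O(n^{2p-2})$ of the cells. Since $\kappa(\valpha)\ge n/2$, our result excludes this for every $p\ge2$. The correctness of WoA and its polynomiality for fixed $p$ are not affected.

\paragraph{Steepest directions.}
The long walks of Theorem~\ref{theo:main} make their choices adversarially. It is proposed in \cite{CHR} to use the steepest improving direction, and it is asked there how to select the cell and whether instances of Klee--Minty type exist. Theorem~\ref{theo:steep} gives data on which steepest directions lead to exponentially many iterations under \emph{every} selection of cells. If the best available cell is always selected, the same data force $\Omega(n^{2p})$ iterations for fixed $p$, which is the largest order possible.

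\paragraph{Earlier lower bounds.}
Long paths of the simplex method go back to Klee and Minty \cite{KM}; see \cite{AZ} for fixed dimension. These examples do not transfer directly, because WoA solves a whole linear program in one iteration and its line search can cross any number of hyperplanes. Long paths in line arrangements are studied in \cite{BRSSS,HKM}, without these two operations. Dury \cite{Dury} recently proved acyclicity and eventual progress for related walks on chambers with an affine objective. We know of no earlier lower bound for WoA.

We borrow three devices. Rescaling the coordinates to control a steepest direction is known from the simplex method \cite{GS,Black}. Composing sawtooth functions to obtain many linear pieces is familiar from neural networks \cite{Tel}. The partition of a point set by two lines comes from range searching \cite{Wil}.

\subsection{Consequences for scores used in statistics}

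Let $p\ge2$ be fixed. Wilcoxon and van der Waerden scores are strictly increasing. Hence $\kappa(\valpha)=\binom n2$ and $W(\valpha,p)=\Theta(n^{2p})$.

Sign scores, with $n$ even, increase only at $k=n/2$. Their critical lines are the \emph{halving lines}, so $\kappa(\valpha)$ is the maximum number $h(n)$ of halving lines, and
$$
W(\valpha,p)=\Theta\bigl(n^{2p-2}h(n)\bigr).
$$
Finding the order of the worst case of WoA with sign scores is therefore equivalent to the halving lines problem. The bounds $h(n)\ge ne^{\Omega(\sqrt{\log n})}$ of T\'oth \cite{Toth} and $h(n)=O(n^{4/3})$ of Dey \cite{Dey} give
$$
n^{2p-1}e^{\Omega(\sqrt{\log n})}\le W(\valpha,p)\le O(n^{2p-2/3}).
$$
Any improvement carries over, such as the bound $h(n)=O(n^{4/3-\varepsilon})$ announced in \cite{OAI}.

\section{The length of the longest walk}

\begin{theorem}[longest walk]\label{theo:main}
Let $p\ge2$, $n\ge100p$, and let $\valpha$ satisfy \eqref{eq:alpha}. Then
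$$
8^{-11}\left(\frac{n^2}{125p}\right)^{p-1}\kappa(\valpha)\ \le\ W(\valpha,p)\ \le\ 4\left(\frac{9n^2}{p}\right)^{p-1}\kappa(\valpha).
$$
\end{theorem}

The assumptions of the theorem are in force throughout this section. Section~\ref{sect:faces} prepares the upper bound, and Sections~\ref{sect:blocks} and~\ref{sect:long} prepare the lower bound.

\subsection{Faces on which $F$ is not smooth}\label{sect:faces}

A \emph{face} of an arrangement is a maximal set of points having the same position (on, or on a given side of) with respect to every hyperplane. A family of hyperplanes is \emph{independent} if their normals are linearly independent. We start with a standard deletion--restriction bound, cf.~\cite{Zas}.

\begin{lemma}\label{lem:faces}
A finite family of hyperplanes, possibly with repetitions, has at most $\sum_J2^{|J|}$ faces, where $J$ runs over its independent subfamilies.
\end{lemma}

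\begin{proof}
Use induction on the size of the family. A new hyperplane $H$ splits some faces into three, and one of the three parts is a face of the arrangement induced in $H$. The independent subfamilies of the induced arrangement correspond to the independent subfamilies containing $H$, with $H$ removed.
\end{proof}

\begin{lemma}\label{lem:kinks}
At most $3^p\binom N{p-1}\kappa(\valpha)$ faces of $\Arr$ contain a point where $F$ is not differentiable.
\end{lemma}

\begin{proof}
Both $F$ and $\Arr$ are invariant under translations orthogonal to all $\vx_i-\vx_j$. Restricting to the span of these differences can only lower the claimed bound. So assume that they span $\RR^p$. Then the closure of every face contains a vertex.

At a point $\vbeta$, group the indices into \emph{classes} of equal residuals. Each class occupies an interval of ranks. The jump $F'(\vbeta;\vell)+F'(\vbeta;-\vell)$ is a sum over the classes. A class contributes the difference between the largest and the smallest value of $\sum_i\alpha_i\vx_{\pi(i)}\T\ell$, taken over the assignments of its indices to its ranks. This difference is positive if and only if neither the scores nor the numbers $\vx_j\T\vell$ are constant in the class.

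Suppose that $F$ is not differentiable at $\vbeta$. Then some class with nonconstant scores contains $j,k$ with $\vx_j\ne\vx_k$. Let $\vv$ be a vertex in the closure of the face of $\vbeta$. Classes can only merge when we pass to $\vv$. Thus $H=H_{jk}$ passes through $\vv$ and has this property: \emph{on every line through $\vv$ not contained in $H$, the function $F$ has a breakpoint at $\vv$.}

For every such vertex $\vv$ fix one such $H$. Let $b(\vv)$ count the $(p-1)$-sets $J$ of other hyperplanes through $\vv$ for which $J\cup\{H\}$ is independent. The faces having $\vv$ in their closure correspond to the faces of the arrangement of hyperplanes through $\vv$. Each of the latter is a cone, so it meets $H$ or one of two fixed translates of $H$, one on each side. In each of these three hyperplanes, every independent subfamily of the induced arrangement is contained in one of the $b(\vv)$ sets $J$. Lemma~\ref{lem:faces} therefore gives at most $3\cdot3^{p-1}b(\vv)$ faces around $\vv$.

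Each counted set $J$ defines a line on which $F$ has a breakpoint at $\vv$. The restriction of $F$ to a line is a function \eqref{eq:F} with one regressor and the same scores. Hence $J$ is counted for at most $\kappa(\valpha)$ vertices, and $\sum_{\vv}b(\vv)\le\binom N{p-1}\kappa(\valpha)$.
\end{proof}

\subsection{Blocks and rulers}\label{sect:blocks}

To specify data means to specify $n$ affine functions, the residuals. We assemble them from smaller pieces.

\begin{definition}\hfill
\begin{itemize}
\item[(a)] A \emph{block} is a family of affine functions, its \emph{members}, together with an interval of ranks of the same size. Its \emph{function}, \emph{hyperplanes} and \emph{cells} are defined like $F$, $H_{ij}$ and $C^\pi$, using the members as residuals and the scores of these ranks.
\item[(b)] An \emph{$(m,R)$-ruler} for affine functions $\tau_1,\dots,\tau_k$ is a block with $km+R$ members: the functions $\tau_j-i$ for $1\le j\le k$ and $0\le i<m$, and the constants $0,m,\dots,(R-1)m$.
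\end{itemize}
\end{definition}

The hyperplanes of a ruler are $\tau_j=c$ for $c=0,1,\dots,mR-1$, and some hyperplanes $\tau_j-\tau_{j'}=c$ with $c\in\ZZ$. Multiplying the members of a block by a positive number scales its function and preserves its hyperplanes.

\begin{lemma}\label{lem:blocks}
Let blocks with disjoint intervals of ranks in $\{2,\dots,n\}$ be given, together with a linear function $l$ and a bounded box $\Omega$. There are data such that $\Arr$ contains the hyperplanes of the blocks and, within $\Omega$,
\begin{itemize}
\item[(i)] $F$ is the sum of $l$, the functions of the blocks and a constant;
\item[(ii)] $\Arr$ has no other hyperplanes, and its cells are the intersections of cells of the blocks.
\end{itemize}
\end{lemma}

\begin{proof}
By \eqref{eq:alpha}, $\alpha_1<0$. Place the one-member block $l/\alpha_1$ at rank 1 and a constant at every unused rank. Then add a constant to each block so that, throughout $\Omega$, all members of a block are smaller than all members of the next one.
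\end{proof}

By convexity, a nonempty intersection in (ii) lying in the interior of $\Omega$ is an entire cell of $\Arr$.

Data attaining $\kappa(\valpha)$ use all $n$ ranks and leave none for rulers. The next lemma frees most of the ranks at the cost of a constant factor.

\begin{lemma}\label{lem:window}
There are $a\ge0$ and $\nu\le n/10$ such that $\kappa(\alpha_{a+1},\dots,\alpha_{a+\nu})\ge8^{-11}\kappa(\valpha)$.
\end{lemma}

\begin{proof}
Consider any interval of $\nu\ge20$ scores, and $\nu$ generic points with the largest number of critical lines for these scores. Halve the points by a vertical line. By the ham-sandwich theorem \cite[Section 3.1]{Mat}, a second line has at least $\lfloor\nu/4\rfloor$ points of each half strictly on each side. Select $\lfloor\nu/4\rfloor$ points in each of the four open quadrants.

Every line misses one of the quadrants, which then lies entirely above or entirely below it. One of these eight cases occurs for at least an eighth of the critical lines. Delete the selected points of that quadrant. Delete also the $\lfloor\nu/4\rfloor$ highest scores if the quadrant lies above these lines, and the $\lfloor\nu/4\rfloor$ lowest scores otherwise. The lines remain critical, and at most $\frac45\nu$ consecutive scores are left. As $n/10\ge20$ and $(\frac45)^{11}<\frac1{10}$, at most eleven repetitions suffice.
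\end{proof}

\subsection{A long walk}\label{sect:long}

We write $\vbeta=(s,t,\vu)$ with $\vu\in\RR^{p-2}$. Each breakpoint in the variable $t$ will be accompanied by a thin strip, cut by a ruler into many rectangles. The walk visits the rectangles one by one and then returns, in a single line search, to the beginning of the next strip. The vector $\vu$ is a counter which repeats the whole process.

\begin{lemma}\label{lem:long}
Let $m=\lfloor n/(10p)\rfloor$, $R=\lfloor n/10\rfloor$ and $L=mR-2$. Then $W(\valpha,p)\ge8^{-11}\kappa(\valpha)L^{p-1}$.
\end{lemma}

\begin{proof}
Take $a$ and $\nu$ from Lemma~\ref{lem:window}. Replacing $X,\vy,\valpha$ by $-X,-\vy,(-\alpha_n,\dots,-\alpha_1)$ changes neither $F$ nor the system of cells. So we may assume that $a\ge(n-\nu)/2\ge0.45n$.

Choose affine functions $h_1(t),\dots,h_\nu(t)$ with distinct slopes which, as a block on the ranks $a+1,\dots,a+\nu$, have a function $f_0(t)$ with $K\ge8^{-11}\kappa(\valpha)$ breakpoints $t_1<\dots<t_K$. Rescale $t$ so that distinct values of $t$ at which two of the $h_i$ agree differ by at least 2. Since $K\ge1$, we have $\gamma\coloneqq\alpha_{a+\nu}-\alpha_a>0$. Put
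$$
I=[t_1-2,t_K+2],\qquad \Omega=[-1,L+2]\times I\times[-1,L+2]^{p-2},\qquad Y=\frac1\gamma+\max_{1\le i\le\nu,\ t\in I}|h_i(t)|.
$$
We use four blocks, which depend on parameters $w,\theta\in(0,1)$:
\begin{itemize}
\item[(B1)] the functions $h_1(t),\dots,h_\nu(t)$ and $h_0(s)\coloneqq Y\bigl(2(s-L)/\theta-1\bigr)$, on the ranks $a,\dots,a+\nu$;
\item[(B2)] the functions $h_1(t+w),\dots,h_\nu(t+w)$;
\item[(B3)] a small multiple of an $(m,R)$-ruler for $s$;
\item[(B4)] an $(m,R)$-ruler for $u_1,\dots,u_{p-2}$, if $p\ge3$.
\end{itemize}
The last three have at most $0.4n$ members in total, so they fit into the ranks $2,\dots,a-1$.

Write the function of (B1) as $\alpha_ah_0(s)+f_0(t)+V(s,t)$. It is a maximum over all assignments of scores, so $V\ge0$. Let $t\in I$. If $s\le L$, then $h_0$ is strictly the smallest member and $V$ vanishes near $(s,t)$. If $s\ge L+\theta$, then $h_0$ is strictly the largest member, and $V$ is $\gamma h_0(s)$ plus a function of $t$ independent of $\theta$. In the latter case $V\ge\gamma(h_0-\max_{i\ge1}h_i)\ge1$, as we see by exchanging the scores $\alpha_a$ and $\alpha_{a+\nu}$.

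Lemma~\ref{lem:blocks}, with a suitable linear function, now gives data such that on $\Omega$
$$
F(s,t,\vu)=\sigma(s)+f(t)+V(s,t)+\rho(\vu)+\text{const},
$$
where the terms are as follows.
\begin{itemize}
\item The function $\sigma$ is affine between consecutive integers and has slopes in $[\eta,2\eta]$, where $\eta=1/(4L)$.
\item The function $f$ is the sum of $f_0$, the function of (B2) and a linear term. It has a breakpoint at every $t_i$, and its slopes lie in $[1,A]$ for some $A$ independent of $w$.
\item The function $\rho$ is the sum of the function of (B4) and $B\sum_jL^{j-1}u_j$.
\end{itemize}
We set $w=\eta/(2A)$, then take $B$ sufficiently large, and finally take $\theta$ sufficiently small. In particular, $\rho$ is strictly increasing in every coordinate.

Within $\Omega$, the cells are the products of a \emph{planar cell} in the variables $(s,t)$ and a cell of (B4). The rectangles $[r-1,r]\times[t_i-w,t_i]$ are planar cells for $r=1,\dots,L$ and unions of planar cells for $r=L+1$.

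Let $\vq\in\{0,\dots,L-1\}^{p-2}$. The cube $\vq+[0,1]^{p-2}$ is a union of full-dimensional cells of (B4). They all contain $\vq$, because every hyperplane of (B4) meeting the interior of the cube passes through $\vq$. So if Step 1 uses such a cell, it returns $\vu=\vq$.

Say that an iteration has \emph{state} $(r,i,\vq)$, where $r\in\{0,\dots,L\}$, if its point $\vbeta^*$ satisfies
$$
r\le s\le r+\theta,\qquad t_i-w\le t\le t_i-w/2,\qquad \vu=\vq.
$$

\textbf{Claim A.} \emph{If $r\ge1$, then state $(r,i,\vq)$ can be followed by state $(r-1,i,\vq)$.}

\emph{Proof of Claim A.} Let $\sigma'$ be the slope of $\sigma$ on $(r-1,r)$, and let $\mu$ lie strictly between the one-sided slopes of $f$ at $t_i$. Take $\vell=(-\mu/\sigma',1,\vnull)$. When the ray from $\vbeta^*$ reaches $t=t_i$, the coordinate $s$ has dropped by at least $w/(4\eta)>\theta$ and by at most $Aw/\eta=\frac12$. Thus $s\in(r-1,r)$ at this point. Nearby, the slope of $F$ along the ray is $f'(t)-\mu$, which changes from negative to positive. By convexity, $\vell$ is improving and the line search ends at this point. Choose the planar cell $[r-1,r]\times[t_i-w,t_i]$ and a cell of (B4) in the cube at $\vq$. Then Step 1 returns $(r-1,t_i-w,\vq)$. \hfill$\diamond$

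\smallskip
\textbf{Claim B.} \emph{If $i>1$, then state $(0,i,\vq)$ can be followed by state $(L,i-1,\vq)$. If $\vq\ne\vnull$, then state $(0,1,\vq)$ can be followed by state $(L,K,\vq^-)$, where $\sum_jL^{j-1}q_j^-=\sum_jL^{j-1}q_j-1$.}

\emph{Proof of Claim B.} Denote the target state by $(L,i',\vq')$. Let $P=(L,t_{i'}-\frac23w,\vu')$, where $\vu'=\vq$ in the first case and $\vu'=\vq^-+L^{-p}\vone$ in the second. Take $\vell=P-\vbeta^*$.

The slope of $F$ along the ray is negative at $P$. Indeed, in the first case $t$ drops by more than 1 between $\vbeta^*$ and $P$, so the slope is at most $2\eta L-1<0$. In the second case the linear part of $\rho$ contributes at most $-B/2$, and the other contributions are bounded independently of $B$ and $\theta$. By convexity, $\vell$ is improving.

The ray reaches $s=L+\theta$ at distance $O(\theta)$ from $P$. Just beyond that point the slope is positive, since $\gamma h_0$ contributes at least $2\gamma Y/\theta$ and the rest is bounded independently of $\theta$. So the line search ends at a point $\vz=P+O(\theta)$ with $s\ge L$ and $F(\vz)\le F(P)$. This point lies in
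$$
[L,L+1]\times[t_{i'}-w,t_{i'}]\times\bigl(\vq'+[0,1]^{p-2}\bigr).
$$
Choose a full-dimensional cell inside this box containing $\vz$. Step 1 minimizes over its two factors separately, and $\rho$ differs by $O(\theta)$ between $\vz$ and $P$. Hence it returns $(s,t,\vq')$ with
$$
\sigma(s)+f(t)+V(s,t)\le\sigma(L)+f(t_{i'}-\tfrac23w)+O(\theta).
$$
As $s\ge L$, $V\ge0$ and $f$ has slopes at least 1, we get $t\le t_{i'}-w/2$. We also get $V(s,t)\le Aw+O(\theta)<1$, and so $s<L+\theta$. \hfill$\diamond$

\smallskip
Start at $(L-1,t_K-w,(L-1)\vone)$ and choose a cell on which this point is the unique minimizer. By Claims A and B the walk can pass through all states but one. It then has at least $(L+1)KL^{p-2}-1\ge KL^{p-1}$ iterations.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:main}]
From $n\ge100p$ we get $m\ge n/(11p)$, $R\ge n/11$ and $L\ge n^2/(125p)$. So Lemma~\ref{lem:long} gives the lower bound.

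For the upper bound, note that the smallest minimizer in Step 3 is a breakpoint along the ray. Thus every iteration but the first starts at a point where $F$ is not differentiable. The face of this point is contained in the cell chosen in Step 1, and all later starting points have a value below the minimum on that cell. These faces are therefore distinct. By Lemma~\ref{lem:kinks} and $\binom N{p-1}\le(en^2/p)^{p-1}$,
\[
W(\valpha,p)\le1+3\,(3en^2/p)^{p-1}\kappa(\valpha)\le4\,(9n^2/p)^{p-1}\kappa(\valpha).\qedhere
\]
\end{proof}

\section{Walks with steepest directions}

\begin{definition}\hfill
\begin{itemize}
\item[(a)] A walk is \emph{steepest} if Step 2 always minimizes $F'(\vbeta^*;\vell)$ subject to $\|\vell\|_2\le1$.
\item[(b)] A walk is \emph{greedy} if Step 1 always chooses, among the cells containing $\vbeta$, one on which the minimum of $F$ is smallest.
\end{itemize}
\end{definition}

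By Observation~\ref{obs:dir}, the directions in (a) are those given by the second-order cone program proposed in~\cite{CHR}.

\begin{theorem}[steepest walks]\label{theo:steep}
Let $p\ge2$ and $n\ge100p$. Let $\valpha$ be strictly increasing with $\alpha_{n+1-i}=-\alpha_i$ for all $i$. There are data and an initial point such that
\begin{itemize}
\item[(a)] every steepest walk has at least $\frac14\bigl(\frac n{17p}\bigr)^{2p-2}$ iterations;
\item[(b)] every greedy steepest walk has at least $\frac1{40}\bigl(\frac n{17p}\bigr)^{2p}$ iterations.
\end{itemize}
\end{theorem}

The assumptions hold for Wilcoxon and van der Waerden scores. For $n=100p$ the bound in (a) exceeds $\frac14\,34^{p-1}$. We will give $F$ a long zigzag valley and surround the valley by a thin tube of small cells, which a steepest walk cannot leave.

\subsection{The construction}

Put $m=\lfloor n/(12p)\rfloor\ge8$ and
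$$
Q=2(m^2-1),\qquad S=\{0,2,\dots,Q\},\qquad w=Q^{-p}.
$$
Then $Q\ge126$ and $Q/3\ge(n/(17p))^2$. We work in the coordinates $\xi_j=\lambda^{j/2}\beta_j$. The small number $\lambda>0$ is chosen last, and in these coordinates it affects only the norm. Define
$$
\Lambda(\tau)=\dist(Q\tau,S),\qquad \delta_j(\vxi)=\xi_j-\Lambda(\xi_{j+1})\quad(j<p),\qquad \delta_p\equiv1.
$$
The \emph{tube} $T$ and the \emph{valley} $Z$ are
$$
T=\{\vxi\mid 0\le\xi_p\le1,\ |\delta_j|\le w\ \ \forall j<p\},\qquad Z=\{\vxi\in T\mid\delta_j=0\ \ \forall j<p\}.
$$
Downward induction on $j$ shows that $\xi_j\in[-w,1+w]$ on $T$. Hence $\Lambda(\xi_j)=\dist(Q\xi_j,2\ZZ)\le1$ in a neighborhood of $T$. On $Z$ we have $\xi_j=\dist(Q^{p-j}\xi_p,2\ZZ)$. So $Z$ is a path of $Q^{p-1}$ \emph{segments}, whose endpoints are the points of $Z$ with $\xi_1\in\{0,1\}$. We orient it by decreasing $\xi_p$.

In this section, a \emph{ruler on $\tau$} means an $(m,m)$-ruler for the single function $\tau/2$. Its hyperplanes are given by $\tau\in S$. Since the scores are strictly increasing, its function is a convex function of $\tau$ whose set of breakpoints is exactly $S$. We use the following blocks.
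\begin{itemize}
\item For each $j<p$, a ruler on $Q\xi_{j+1}+\xi_j$, scaled so that the slope of its function $\phi_j$ jumps by at least 2 at each breakpoint. We also use the equally scaled ruler on $Q\xi_{j+1}-\xi_j$, with its members negated and placed on the mirrored ranks $i\mapsto n+1-i$. By the symmetry of the scores, its function is $\phi_j$ as well.
\item For each $j<p$, four rulers on $Q\xi_{j+1}\pm\xi_j\pm w$. In addition, one ruler on $Q\xi_1$ and one on $Q\xi_2+\xi_1/2$. Let $\omega$ be the sum of the functions of the rulers in this item.
\item Two blocks, which are multiples of $\{0,\xi_1\}$ and of $\{0,\xi_1-1\}$. Up to affine terms, they provide any positive multiples of $|\xi_1|$ and $|\xi_1-1|$.
\end{itemize}
There are $2m(6p-4)+4\le n-2$ members in total, so the blocks fit into the ranks $2,\dots,n-1$, with the mirrored pairs outermost. Put
$$
\psi_j=\phi_j(Q\xi_{j+1}+\xi_j)+\phi_j(Q\xi_{j+1}-\xi_j)-\xi_j\quad(j<p),\qquad\psi_p=\xi_p.
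$$
For any positive $A_1,\dots,A_p,M$, scaling the blocks and using Lemma~\ref{lem:blocks} gives data such that on $[-1,2]^p$
$$
F=G+M\dist(\xi_1,[0,1])+\text{const},\qquad\text{where}\quad G=\omega+\sum_{j=1}^pA_j\psi_j.
$$

It remains to choose the weights. Let $j<p$. If $\delta_j>0$, then the open interval $(Q\xi_{j+1}-\xi_j,Q\xi_{j+1}+\xi_j)$ meets $S$, and every subgradient of $\psi_j$ has $j$th coordinate at least 1. If $\delta_j<0$, then either $\xi_j<0$ or the closed interval misses $S$. In both cases this coordinate is at most $-1$.

Let $\Gamma_j$ be the maximum of $|g_j|$ over all subgradients $\vg$ of $G$ at all points. Among the weights, it depends only on $A_{j-1}$ and $A_j$. So we can choose $A_1,\dots,A_p$ in turn so large that every subgradient of $G$ satisfies, for $j=1,\dots,p$,
\begin{equation}
g_j\sgn\delta_j\ \ge\ 1+2\sum_{i<j}Q^{j-i}\Gamma_i\qquad\text{wherever }\delta_j\ne0.
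\label{eq:force}
\end{equation}
Finally, let $M=1+\sum_j\Gamma_j$. Near $T$, inequality \eqref{eq:force} holds for the subgradients of $F$ too, because $\delta_1>0$ implies $\xi_1>0$ and $\delta_1<0$ implies $\xi_1<1$.

\subsection{Analysis of the walk}

\begin{proof}[Proof of Theorem~\ref{theo:steep}]
The initial point is the point of $Z$ with $\xi_p=\frac12$. Call a point \emph{inner} if $\delta_1=0$ and $|\delta_j|<w$ for all $j<p$. In the three claims below we consider an iteration which starts at an inner point $\vz$ with $\frac14\le z_p\le\frac34$. The result of its Step 1 is denoted by $\vv$.

\smallskip
\textbf{Claim A.} \emph{Every cell $C$ containing $\vz$ lies in $T$, and $\xi_p$ varies by at most $(3/Q)^p$ on $C$.}

\emph{Proof of Claim A.} The open set $U=\{\vxi\mid|\delta_j|<w\ \forall j<p\}$ contains $\vz$, and its boundary is covered by hyperplanes of $\Arr$. The cell $C$ lies in the closure of a full-dimensional face. That face meets $U$, and so it is contained in $U$. Thus $|\delta_j|\le w$ on $C$.

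Consider the convex set $C'=C\cap\{0\le\xi_p\le1\}\subseteq T$. Because of the ruler on $Q\xi_1$, the coordinate $\xi_1$ varies by at most $2/Q$ on $C'$. Suppose that $\xi_j$ varies by at most $(3/Q)^j$, where $j<p$. Then $\Lambda(\xi_{j+1})$ varies by at most $(3/Q)^j+2w\le\frac32(3/Q)^j<1$. The range of $Q\xi_{j+1}$ is therefore an interval containing at most one integer, and its length is at most $3(3/Q)^j$. By induction, $\xi_p$ varies by at most $(3/Q)^p$ on $C'$. Convexity now gives $C=C'$. \hfill$\diamond$

\smallskip
By \eqref{eq:force} with $j=p$, the point $\vv$ does not minimize $F$. So the iteration continues with a line search.

\smallskip
\textbf{Claim B.} \emph{The line search from $\vv$ in the steepest direction ends at an inner point. If $\vv\notin Z$, it changes $\xi_p$ by at most $w$. If $\vv\in Z$, it follows $Z$ to the next endpoint of a segment.}

\emph{Proof of Claim B.} \emph{The direction.} In the coordinates $\vbeta$, the steepest direction is opposite to the subgradient of least norm, and this subgradient attains the directional derivative. In the coordinates $\vxi$ this means, up to a positive factor, that $\ell_j=-\lambda^jg_j$ for a subgradient $\vg$ at $\vv$ with $\vg\T\vell=F'(\vv;\vell)$. As $F$ is piecewise linear, $\vg$ is also a subgradient on an initial piece of the ray $\vv+d\vell$.

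Let $j<p$. For small $d>0$, the function $\delta_j$ either vanishes along the ray or has a constant nonzero sign. In the second case, \eqref{eq:force} shows that $\ell_j$ has the opposite sign and that $|\ell_{j+1}|\le\lambda\Gamma_{j+1}|\ell_j|\le|\ell_j|/(2Q)$. Since $\Lambda$ is $Q$-Lipschitz, $\delta_j$ is then monotone along the whole ray, with rate at least $|\ell_j|/2$, and initially moves towards zero. In particular $\delta_j(\vv)\ne0$. Consequently, every $\delta_j$ which vanishes at $\vv$ vanishes on an initial piece of the ray.

Let $k$ be the least index with $\delta_k(\vv)\ne0$. Thus $k=p$ exactly if $\vv\in Z$. Scale $\vell$ so that $\ell_k=-\sgn\delta_k(\vv)$. Then
\begin{equation}
|\ell_j|=Q^{k-j}\quad(j\le k),\qquad |\ell_j|=O(\lambda)\quad(j>k),
\label{eq:ell}
\end{equation}
with constants independent of $\vv$ and $\lambda$.

\emph{The endpoint.} Let $d_0$ be the least $d>0$ at which either $\delta_k=0$, or $k>1$ and $\xi_1\in\{0,1\}$. We have $d_0\le2w$ if $k<p$, and $d_0\le Q^{1-p}$ if $k=p$. On $[0,d_0]$, each $\delta_j$ with $k<j<p$ changes by $O(\lambda)$, and it moves towards zero first if it starts nonzero. Hence $|\delta_j|<w$ on $(0,d_0]$ for $k\le j<p$. If $k<p$, then $\xi_p$ changes by $O(\lambda)\le w$.

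The functions $\delta_j$ with $j<k$ vanish on all of $[0,d_0]$. Indeed, the first of them to leave zero can do so only where $Q\xi_{j+1}\in\ZZ$. There $\xi_j\in\{0,1\}$, and hence $\xi_1\in\{0,1\}$, which does not happen for $0<d<d_0$. So $\vv+d_0\vell$ has all the claimed properties.

\emph{The line search.} It remains to show that $d^*=d_0$. Just before $d_0$, the slope of $F$ along the ray is at most $-1+O(\lambda)$ by \eqref{eq:force} and \eqref{eq:ell}. Here we use that $0<\xi_1<1$ if $k>1$, so that $F$ and $G$ have the same subgradients. If $k>1$ and $\xi_1\in\{0,1\}$ at $d_0$, then $\xi_1$ leaves $[0,1]$, and the slope just after $d_0$ is at least $|\ell_1|(M-\sum_j\Gamma_j)>0$. Otherwise $\delta_k$ changes sign at $d_0$, and this slope is at least $1-O(\lambda)$ by \eqref{eq:force} and \eqref{eq:ell}. \hfill$\diamond$

\smallskip
By Claims A and B, all iterations start at inner points until one starts with $\xi_p\notin[\frac14,\frac34]$, and the walk cannot stop earlier. Until then, one iteration changes $\xi_p$ by at most $(3/Q)^p+Q^{1-p}\le(3/Q)^{p-1}$. So there are at least $\frac14(Q/3)^{p-1}$ iterations. This proves (a).

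For (b), we show that a greedy walk misses a constant fraction of the valley, and with it the long steps of Claim B. Write $(a,b)=(\xi_1,Q\xi_2)$. Call a segment of $Z$ \emph{slow} if $b$ decreases along it from an even integer $b_0\in[2,Q-2]$ to $b_0-1$. On such a segment $a+b=b_0$.

\smallskip
\textbf{Claim C.} \emph{In a greedy walk, $\vv$ does not lie on a slow segment, except possibly as its last point.}

\emph{Proof of Claim C.} Assume the opposite. Two points share a cell if no hyperplane of $\Arr$ strictly separates them (sort the residuals at their midpoint). No hyperplane strictly separates $\vz$ from $\vv$. To contradict greediness, it thus suffices to find an improving direction $\vell$ at $\vv$ such that no hyperplane \emph{through $\vv$} strictly separates $\vv+d\vell$ from $\vz$ for small $d>0$.

Take $\ell_2,\dots,\ell_p$ from the direction of the segment, scaled so that $\ell_p=-1$. By \eqref{eq:force} with $j=p$, the direction is improving for every $\ell_1$ such that
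\begin{equation}
\text{$a$ initially stays in $[0,1]$ and changes at most twice as fast as $b$.}
\label{eq:allowed}
\end{equation}

Let $2\le j<p$. The coordinate $v_j$ has distance more than $w$ from $\{0,1\}$. Otherwise $v_2$ would be within $Q^{j-2}w<1/Q$ of $\{0,1\}$, which is impossible on a slow segment. Hence, among the hyperplanes $Q\xi_{j+1}\pm\xi_j\in S+\{0,\pm w\}$, only the one containing the segment passes through $\vv$. It contains $\vv+d\vell$ as well.

The remaining hyperplanes can be viewed as lines in the $(a,b)$-plane:
$$
b\pm a\in S+\{0,\pm w\},\qquad Qa\in S,\qquad b+a/2\in S.
$$
The projections of both $\vv$ and $\vz$ lie on the zigzag $a=\dist(b,S)$. We choose $\ell_1$ satisfying \eqref{eq:allowed} according to three cases.

\emph{Case I: $b(\vz)\le b(\vv)$.} In the plane, head towards the projection of $\vz$. If the two projections coincide, follow the segment.

\emph{Case II: $b(\vz)>b(\vv)$ and $0<a(\vv)<1$.} At $\vv$ we have $b+a/2<b_0$, so at $\vz$ we have $b+a/2\le b_0$. Thus $b_0-1<b(\vz)\le b_0$, and $\vz$ lies on the line $a+b=b_0$. Another line passes through $\vv$ only if $a(\vv)\in\{w/2,1-w/2\}$, when it has the form $b-a=\text{const}$, or if $Qa(\vv)\in S$, when it has the form $a=\text{const}$. These conditions exclude each other. Follow this other line if there is one, and the segment otherwise.

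\emph{Case III: $b(\vz)>b(\vv)$ and $a(\vv)=0$.} The proof of Claim A gives $b(\vz)\le b_0+9/Q$. So $\vz$ lies on the line $b-a=b_0$ and has $a>0$. Follow the line $b+a/2=b_0$. The only other lines through $\vv$ are $a=0$ and $a+b=b_0$. Both $\vz$ and $\vv+d\vell$ satisfy $a>0$ and $a+b>b_0$. \hfill$\diamond$

\smallskip
If $p\ge3$, the pattern of slow segments is periodic in $\xi_p$ with period $2Q^{2-p}\le2/Q$, and $Q/2-1$ of the $2Q$ segments in a period are slow. If $p=2$, every second segment is slow, apart from the first. In both cases, the slow segments project onto a subset of $[\frac14,\frac12]$ of measure at least $(\frac14-\frac4Q)(\frac14-\frac1{2Q})\ge\frac1{20}$ on the $\xi_p$-axis. The same holds for $[\frac12,\frac34]$.

The intervals of $\xi_p$ spanned by the moves of the walk cover one of these two ranges. By Claims B and C, a line search from a point of $Z$ never runs along a slow segment. The other moves span at most $(3/Q)^p+w\le2(3/Q)^p$ per iteration. So there are at least $\frac1{40}(Q/3)^p$ iterations, which proves (b).
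\end{proof}

\section{Concluding remarks and comments}

\subsection{A strategy for which $O(n^{2p-2})$ is true}

The other strategy proposed in \cite{CHR} is to leave $\vbeta^*$ along an edge of $\Arr$. The line search then minimizes $F$ on a whole line of the arrangement, so this line can never be used again. Such a walk has at most $1+\binom N{p-1}=O(n^{2p-2})$ iterations, whatever the scores. For Wilcoxon scores and fixed $p$, the worst case of edge directions is therefore better than that of steepest directions by a factor $\Omega(n^2)$.

An edge direction can be computed from any improving direction $\vell$ at a vertex $\vbeta^*$. Take a cell containing $\vbeta^*+d\vell$ for all small $d\ge0$. Its tangent cone at $\vbeta^*$ is pointed and is given by at most $n-1$ inequalities, and $F'(\vbeta^*;\cdot)$ is linear on it. An optimal vertex of a bounded section of this cone gives an improving edge.

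\subsection{Ties in the line search}

Our lower bounds hold for the algorithm exactly as formulated in \cite{CHR}. If Step 3 may return a minimizer other than the smallest one, the walk can stop at a point where $F$ is smooth, and Lemma~\ref{lem:kinks} no longer applies. The visited faces are still distinct, so Lemma~\ref{lem:faces} gives $O(n^{2p})$ iterations for fixed $p$. For strictly increasing scores, the order $\Theta(n^{2p})$ thus does not depend on the convention.

\subsection{Open questions}

Our instances are degenerate and badly scaled, so they say nothing about typical data. The proof of Theorem~\ref{theo:steep} also relies on the scaling of the columns of $X$. Does the theorem remain true if steepness is measured in the norm $\|X\vell\|_2$? Finally, for $p$ proportional to $n$ we obtain $2^{\Omega(n)}$ iterations for steepest walks, against $2^{\Theta(n\log n)}$ for arbitrary walks. Can a steepest walk be that long?

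\end{document}
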